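\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}

\title{Lossy Bounded Bisimulation Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rooted $k$-contraction of Bolander and Burigana is a smallest Kripke model that agrees with a given one to modal depth $k$. When beliefs or transitions carry probabilities, exact agreement is too much to ask, and one wants a small model that is close in the depth-$k$ bisimilarity distance. We determine how well this can be done in polynomial time. Suppose that some model with $m$ worlds is within distance $\eps$ of a given pointed Markov chain. We compute a chain with at most $km+1$ worlds within distance $O(k\eps)$. For models with nondeterminism and several modalities, we obtain the same error with $O(km)$ worlds. Assuming $\mathrm{P}\neq\mathrm{NP}$ and the Unique Games Conjecture, both factors are necessary for every fixed $k\geq5$, and neither can be traded for the other: no constant error factor is achievable with a size factor below $k-2$, and every constant size factor requires an error factor $\Omega(k)$. By contrast, $m$ worlds suffice when $\eps=0$. Finally, the size factor disappears if the depth bound is replaced by a fixed discount factor. For Markov chains and small $\eps$ we then achieve error $O(\eps\log(1/\eps))$ with $m$ worlds, and under the same assumptions this error is optimal up to a constant.
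\end{abstract}

\section{Introduction}

An agent or a verification tool that works with a Kripke model wants that model to be small. If only formulas up to modal depth $k$ matter, Bolander and Burigana~\cite{BB} showed how small it can be made. Their \emph{rooted $k$-contraction} has the fewest worlds among all models $k$-bisimilar to the given one. It lets a world near the designated world stand in for deeper worlds, whose incoming edges are redirected to it. The construction underlies depth-bounded epistemic planning~\cite{BBM}. Its counterpart for deterministic automata is the minimal cover automaton~\cite{CSY}.

When beliefs or transitions carry probabilities, exact contractions still exist; see~\cite{KPR} for finite-horizon quotients. But an arbitrarily small perturbation of the probabilities can make all worlds inequivalent. Equivalence is therefore usually replaced by the bisimilarity distance~\cite{DGJP,vBW,DCPP}. For Markov chains, its depth-$k$ version $d_k$ bounds the difference in probability of every observable event in the first $k$ steps. The question behind bounded contractions then becomes quantitative: how accurately can a model be represented with $m$ worlds, and can such a representation be found efficiently?

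Bacci, Bacci, Larsen and Mardare~\cite{BBLM} posed this problem for pointed Markov chains and the distance of unbounded depth. They showed that its threshold version is NP-hard and in PSPACE, and they gave a heuristic. Ferns, Panangaden and Precup~\cite{FPP} bound the error of a given aggregation of states. Kiefer and Tang~\cite{KT} compute approximate quotients under a perturbation measure, and Calo et al.~\cite{CZSJ} fit parametric chains by differentiating the distance. None of these works guarantees a polynomial-time output that is comparable to the best model of a given size.

We give such guarantees, together with matching lower bounds. Size means the number of worlds. Let $\eps$ be the least error achievable with $m$ worlds for a given pointed Markov chain.
\begin{enumerate}
\item For $d_k$, we compute a chain with at most $km+1$ worlds and error $O(k\eps)$, in time polynomial in the input and $k$ (Theorem~\ref{th:depth}).
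\item For $d_k$ with $k\geq4$ and any constants $\alpha$ and $\beta<k-2$, it is NP-hard to achieve error $\alpha\eps$ with $\beta m$ worlds (Theorem~\ref{th:size}).
\item For $d_k$ with $k\geq5$ and any constant $\beta$, it is NP-hard to achieve error $ck\eps$ with $\beta m$ worlds, where $c>0$ is an absolute constant (Theorems~\ref{th:error} and~\ref{th:main}).
\item For the distance with a fixed discount factor below $1$ and small $\eps$, we achieve error $O(\eps\log(1/\eps))$ with $m$ worlds. It is NP-hard to improve this by more than a constant factor, even with $\beta m$ worlds for any constant $\beta$ (Theorems~\ref{th:discount} and~\ref{th:discount-hard}).
\end{enumerate}
The algorithms extend to models with nondeterminism and several modalities, at the price of a further factor $1+\delta$ in size and $O(1+1/\delta)$ in error. All hardness statements assume Khot's Unique Games Conjecture~\cite{Khot}, of which a proof has recently been announced~\cite{UGT}. They let the number of atoms grow with the input, and in the instances for item~2 the optimal error is exponentially small in $k$.

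A factor $k$ in size is what it costs to keep a separate set of worlds for each depth. Rooted $k$-contractions avoid this cost completely, also for probabilistic models, as long as no error is allowed (Proposition~\ref{prop:exact}). Item~2 says that in the worst case almost none of this saving can be recovered efficiently once errors are allowed. Item~4 locates the cause in the sharp cut-off at depth $k$: if deep information is discounted instead, the saving returns.

Our algorithm combines the edge redirection of~\cite{BB} with known clustering techniques, namely greedy selection of disjoint balls~\cite{Plesnik}, filtering of a linear program~\cite{LV} and approximate medians~\cite{CGTS}. The new ingredient is the order in which representatives are chosen, which keeps errors from compounding after a redirection. The reduction for item~2 compares a system of equations with its homogeneous version, as is done for robust graph isomorphism~\cite{OWWZ}. The reduction for item~3 uses vectors indexed by the alphabet of a unique game, as in long-code reductions~\cite{KKMO}.

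\section{Preliminaries}

Fix a countable set of atoms and a finite non-empty set $\I$ of modality indices.

\begin{definition}
A \emph{model} is a triple $(W,R,V)$, where $W$ is a finite non-empty set of worlds, $R_i(w)$ is a finite set of probability distributions on $W$ for each $i\in\I$ and $w\in W$, and $V(w)$ is a finite set of atoms, called the \emph{label} of $w$. A \emph{pointed model} $\M$ also has a designated world $w_d$. It is a \emph{Markov chain} if $|\I|=1$ and each world $w$ has exactly one distribution, written $\tau(w)$.
\end{definition}

Kripke models are the models in which all distributions are point masses. All models below are pointed. In the inputs and outputs of algorithms, all numbers are rational and written in binary. Worlds of different models are compared in the disjoint union.

Let $d$ be a pseudometric on worlds with values in $[0,1]$. For distributions $\mu,\nu$, let $\mathsf{K}d(\mu,\nu)$ be the least expectation of $d$ under a \emph{coupling}, that is, a joint distribution with marginals $\mu$ and $\nu$. For finite sets $X,Y$ of distributions, let
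\[
\mathsf{H}d(X,Y)=\max\Big\{\max_{\mu\in X}\min_{\nu\in Y}\mathsf{K}d(\mu,\nu),\ \max_{\nu\in Y}\min_{\mu\in X}\mathsf{K}d(\mu,\nu)\Big\},
\]
where $\max\varnothing=0$ and $\min\varnothing=1$.

\begin{definition}[\cite{DGJP,vBW,DCPP}]\label{def:distance}
Let $0<\gamma\leq1$. If $V(x)\neq V(y)$, then $d^\gamma_h(x,y)=1$ for all $h\geq0$. Otherwise
\[
d^\gamma_0(x,y)=0,\qquad d^\gamma_{h+1}(x,y)=\gamma\max_{i\in\I}\mathsf{H}d^\gamma_h(R_i(x),R_i(y)).
\]
The \emph{depth-$k$ distance} is $d_k=d^1_k$. For $\gamma<1$, the \emph{discounted distance} is $d^\gamma=d^\gamma_\infty=\lim_h d^\gamma_h$. The distance between pointed models is the distance between their designated worlds.
\end{definition}

On Kripke models, $d_k$ is $0$ for $k$-bisimilar worlds and $1$ otherwise. We collect the standard facts that we need.

\begin{proposition}\label{prop:facts}
\leavevmode
\begin{enumerate}
\item[(i)] The $d_h^\gamma$ are pseudometrics, they are non-decreasing in $h$, and $\gamma^hd_h\leq d^\gamma_h$.
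\item[(ii)] For $\gamma<1$, the distance $d^\gamma$ is the unique fixed point of the recursion, and $d^\gamma-d^\gamma_h\leq\gamma^{h}$.
\item[(iii)] One can compute $d_k$ in time polynomial in the input and $k$, and $d^\gamma$ in time polynomial in the input and $1/(1-\gamma)$.
\item[(iv)] Run two Markov chains jointly, drawing each step from a coupling of the two current distributions. If $t$ is the first time at which the labels differ, then $d^\gamma_h\leq\E[\gamma^t\mathbf{1}_{t\leq h}]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Items (i) and (iv) follow by induction on $h$, since $\mathsf K$ and $\mathsf H$ are monotone and preserve pseudometrics. Item (ii) holds because the recursion is $\gamma$-Lipschitz in the maximum norm.

For (iii), let $D$ be a common denominator of the probabilities. Computing $\mathsf K$ is a transportation problem, so some optimal coupling has entries that are multiples of $1/D$. Hence the bit length of $d_h^\gamma$ grows linearly in $h$, and each round takes polynomial time. Fixing optimal choices at the fixed point gives a linear system $d^\gamma=c+\gamma Pd^\gamma$, where $P$ is substochastic with entries that are multiples of $1/D$, and $c$ has entries in $\{0,\gamma,1\}$. By Cramer's rule, $d^\gamma$ has polynomial bit length. By (ii), continued fractions recover it from $d_h^\gamma$ for a polynomially large $h$.
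\end{proof}

For $f:W\to[0,\infty)$, define a real-valued diamond by
\[
(\Diamond f)(w)=\gamma\max\{\E_\mu f\mid i\in\I,\ \mu\in R_i(w)\}.
\]
This operator is monotone, subadditive, positively homogeneous and $\gamma$-Lipschitz in the maximum norm. In lemmas stated for an arbitrary $h$, we allow $h=\infty$ when $\gamma<1$.

\begin{lemma}\label{lem:nearest}
Let $\M,\N$ be models. For a world $w$ of $\M$, let $r_h(w)$ be the minimum of $d^\gamma_h(w,u)$ over the worlds $u$ of $\N$. Then $r_{h+1}\geq\Diamond r_h$.
\end{lemma}

\begin{proof}
Let $u$ attain $r_{h+1}(w)$ and let $\mu\in R_i(w)$. If $V(u)\neq V(w)$ or $R_i(u)=\varnothing$, then $r_{h+1}(w)\geq\gamma\geq\gamma\E_\mu r_h$. Otherwise some $\nu\in R_i(u)$ satisfies $r_{h+1}(w)\geq\gamma\,\mathsf Kd^\gamma_h(\mu,\nu)\geq\gamma\E_\mu r_h$.
\end{proof}

\begin{lemma}\label{lem:chain}
If $\M$ is a Markov chain and $\N$ is any model, then some Markov chain $\N'$ on the worlds of $\N$ satisfies $d^\gamma_h(\M,\N')\leq d^\gamma_h(\M,\N)$ for all $\gamma$ and $h$.
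\end{lemma}

\begin{proof}
Keep one distribution at each world of $\N$, and add a loop if there is none. By induction on $h$, no distance to a world of $\M$ increases.
\end{proof}

\begin{definition}
Let $\opt_k(\M,m)$ be the infimum of $d_k(\M,\N)$ over all models $\N$ with at most $m$ worlds. Define $\opt^\gamma(\M,m)$ in the same way from $d^\gamma$. An \emph{$(\alpha,\beta)$-algorithm for depth $k$} takes a Markov chain $\M$ and an integer $m\geq1$, and returns in deterministic polynomial time a model with at most $\beta m$ worlds whose $d_k$-distance from $\M$ is at most $\alpha\cdot\opt_k(\M,m)$. We call $\alpha$ the \emph{error factor} and $\beta$ the \emph{size factor}.
\end{definition}

The competing models $\N$ are arbitrary. They need not be quotients or submodels of $\M$.

Let $\Gamma$ be a finite abelian group of order $q\geq2$. A \emph{game} $G$ over $\Gamma$ consists of disjoint finite sets $A,B$, a distribution on $A\times B$, and an element $c_{ab}\in\Gamma$ for each pair $(a,b)$ in its support. An \emph{assignment} $\lambda:A\cup B\to\Gamma$ \emph{satisfies} $(a,b)$ if $\lambda(b)=\lambda(a)+c_{ab}$. The value $\val(G)$ is the largest probability with which an assignment satisfies a random pair.

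\begin{hypothesis}[Unique Games Conjecture, UGC]
For every $\eta\in(0,1/2)$ there is a group $\Gamma$ for which it is NP-hard to distinguish $\val(G)\geq1-\eta$ from $\val(G)\leq\eta$, where $G$ is a game over $\Gamma$ whose distribution is uniform on its support.
\end{hypothesis}

Restricting the conjecture of~\cite{Khot} to constraints of this form gives an equivalent statement~\cite{KKMO}. It is the statement of Theorem~1.1 of the preprint~\cite{UGT}, with $\Gamma=\mathbb F_2^s$.

We will use games in which $|A|=|B|=n$ and both marginals are uniform, while the joint distribution may be non-uniform. To obtain this form, replace each vertex by as many copies as its degree, and draw a pair by drawing an old pair and then independent uniform copies of its ends. The value is unchanged: an old assignment can be copied, and a new assignment yields an old one by choosing a random copy of each vertex.

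\section{Defining Lossy Rooted Contractions}

Fix a model $\M=((W,R,V),w_d)$. All our contractions delete worlds and redirect their incoming edges, as in~\cite{BB}.

\begin{definition}
Let $\pi:W\to W$ satisfy $\pi\circ\pi=\pi$. The \emph{redirection} $\M_\pi$ has a world $x'$ for each $x\in\pi(W)$. The label of $x'$ is $V(x)$, and its $i$-distributions are the images of those in $R_i(x)$ under $w\mapsto\pi(w)'$. The designated world is $\pi(w_d)'$.
\end{definition}

A redirection of a Markov chain is a Markov chain, and a redirection of a Kripke model is a Kripke model.

\begin{lemma}\label{lem:redirect}
Let $e_h(w)=d_h^\gamma(w,\pi(w)')$. Then $d^\gamma_{h+1}(x,x')\leq(\Diamond e_h)(x)$ for all $x\in\pi(W)$.
\end{lemma}

\begin{proof}
Match each $\mu\in R_i(x)$ with its image, and couple the two by $w\mapsto(w,\pi(w)')$.
\end{proof}

When no error is allowed, the argument of Bolander and Burigana carries over to probabilistic models. We include it, since it is the pattern for the lossy case.

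\begin{proposition}\label{prop:exact}
A model with the fewest worlds among those at $d_k$-distance $0$ from $\M$ can be computed in time polynomial in $\M$ and $k$.
\end{proposition}

\begin{proof}
Take $\gamma=1$. The \emph{bound} $b(w)$ is $k$ minus the length of a shortest path from $w_d$ to $w$, where paths follow the supports of distributions. Scan the worlds of non-negative bound in order of non-increasing bound. If some world $x$ already kept has $d_{b(w)}(x,w)=0$, put $\pi(w)=x$. Otherwise keep $w$ and put $\pi(w)=w$. Send all remaining worlds to $w_d$.

We show $e_h(w)=0$ for $0\leq h\leq b(w)$ by induction on $h$. Let $x=\pi(w)$, so that $d_h(w,x)=0$ and $b(x)\geq h$. Every successor of $x$ has bound at least $h-1$. Hence $d_h(x,x')=0$, trivially if $h=0$ and by Lemma~\ref{lem:redirect} otherwise. In particular $d_k(\M,\M_\pi)=0$.

Now let $d_k(\M,\N)=0$. Applying Lemma~\ref{lem:nearest} along a shortest path gives, for each kept $x$, a world $u_x$ of $\N$ with $d_{b(x)}(x,u_x)=0$. If $x$ was kept before $y$ and $u_x=u_y$, then $d_{b(y)}(x,y)=0$, and $y$ would not have been kept. So $x\mapsto u_x$ is injective.
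\end{proof}

\begin{example}\label{ex:chain}
Take worlds $w_0,\dots,w_k$ with a common label, where $w_0$ is designated, and a looping sink with another label. Fix distinct numbers $\zeta_0,\dots,\zeta_{k-1}$ in $(0,\zeta]$, with $\zeta<1/4$. For $t<k$, the world $w_t$ moves to the sink with probability $\frac12+\zeta_t$ and to $w_{t+1}$ otherwise. The world $w_k$ moves to the sink or to itself, each with probability $\frac12$. The exact contraction keeps $w_0,\dots,w_{k-1}$ and the sink, however small $\zeta$ is. Yet by Proposition~\ref{prop:facts}(iv), every $w_t$ is within $2\zeta$ of $w_k$, which generates a model with two worlds.
\end{example}

To exploit such near coincidences, we let each world be replaced by a nearby one. This creates a difficulty. After an edge has been redirected from $y$ to $x$, the model continues from $x$, and it may often reach worlds that were rarely reached before and were therefore approximated badly. In the exact case, the condition $b(x)\geq b(y)$ prevents this. We need a quantitative substitute for it. We develop this for the discounted distance and derive the result for depth $k$ from it. So let $\gamma<1$.

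\begin{definition}
A \emph{tolerance} is a function $r:W\to[0,\infty)$. Its \emph{accumulation} $C_r$ is the unique solution of $C_r=r+\Diamond C_r$. The \emph{rank} of a world $w$ is $\rk(w)=2C_r(w)-r(w)$. We say that $x$ \emph{represents} $y$ if
\[
\rk(x)\leq\rk(y)\qquad\text{and}\qquad d^\gamma(x,y)\leq r(x)+r(y).
\]
\end{definition}

The accumulation is the least $C\geq0$ with $C\geq r+\Diamond C$, so a linear program computes it. It is monotone and positively homogeneous in $r$. Subadditivity gives $C_r\leq\sum_{t\geq0}\Diamond^tr$.

\begin{definition}\label{def:contraction}
Scan $W$ in order of non-decreasing rank. If some world $x$ already kept represents $w$, put $\pi(w)=x$. Otherwise keep $w$ and put $\pi(w)=w$. The \emph{lossy rooted contraction} of $\M$ with tolerance $r$ is $\lfloor\M\rfloor_r=\M_\pi$.
\end{definition}

\begin{example}
In Example~\ref{ex:chain}, give each $w_t$ tolerance $2\zeta$ and the sink tolerance $0$. The first $w_t$ to be scanned represents all the others, so $\lfloor\M\rfloor_r$ has two worlds.
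\end{example}

\section{Properties of Lossy Rooted Contractions}

The first property is that the error is controlled by the tolerance accumulated in the \emph{original} model.

\begin{theorem}\label{th:accuracy}
For every tolerance $r$, we have $d^\gamma(\M,\lfloor\M\rfloor_r)\leq2C_r(w_d)$.
\end{theorem}

\begin{proof}
Let $e(w)=d^\gamma(w,\pi(w)')$, and let $\Delta\geq0$ be least such that $e\leq2C_r+\Delta$. Then
\[
\Diamond e\leq2\Diamond C_r+\gamma\Delta=2C_r-2r+\gamma\Delta.
\]
Take any $w$ and let $x=\pi(w)$, which represents $w$. The triangle inequality and Lemma~\ref{lem:redirect} give
\[
e(w)\leq r(w)+r(x)+(\Diamond e)(x)\leq r(w)+\rk(x)+\gamma\Delta\leq r(w)+\rk(w)+\gamma\Delta=2C_r(w)+\gamma\Delta.
\]
Hence $\Delta\leq\gamma\Delta$, and so $\Delta=0$.
\end{proof}

The second property controls the size. The \emph{ball} of $w$ is $\{v\in W\mid d^\gamma(w,v)\leq r(w)\}$.

\begin{lemma}\label{lem:balls}
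The balls of the kept worlds are pairwise disjoint.
\end{lemma}

\begin{proof}
If the balls of $x$ and $y$ meet and $x$ is scanned first, then $x$ represents $y$.
\end{proof}

It remains to choose the tolerance. For a model $\N$, let $r_\N(w)$ be the $d^\gamma$-distance from $w$ to the nearest world of $\N$, and put $\cost(\N)=\sum_{t\geq0}(\Diamond^tr_\N)(w_d)$. By Lemma~\ref{lem:nearest} we have $\Diamond r_\N\leq r_\N\leq1$. Therefore
\begin{equation}\label{eq:terms}
(\Diamond^tr_\N)(w_d)\leq\min\{d^\gamma(\M,\N),\gamma^t\}\qquad\text{for all }t\geq0.
\end{equation}

\begin{lemma}\label{lem:choose}
Given $\M$, $m$, $\gamma<1$ and $\delta>0$, one can compute, in time polynomial in the input and $1/(1-\gamma)$, a tolerance $r$ such that $\lfloor\M\rfloor_r$ has at most $(1+\delta)m$ worlds and
\[
d^\gamma(\M,\lfloor\M\rfloor_r)\leq4(1+1/\delta)\,\cost(\N)
\]
for every model $\N$ with at most $m$ worlds. If $\M$ is a Markov chain, one can instead achieve at most $m$ worlds and distance at most $27\,\cost(\N)$.
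\end{lemma}

\begin{proof}
For each world of $\N$ choose a nearest world of $\M$, and let $S$ be the set of chosen worlds. Then $|S|\leq m$. By the triangle inequality, the function $r_S(w)=\min_{v\in S}d^\gamma(w,v)$ is at most $2r_\N$. Thus $C_{r_S}(w_d)\leq2\,\cost(\N)$.

Minimize $C(w_d)$ over non-negative variables $y_v$, $z_{wv}$, $r_0(w)$ and $C(w)$, subject to
\[
\sum_vy_v\leq m,\quad z_{wv}\leq y_v,\quad\sum_vz_{wv}=1,\quad r_0(w)=\sum_vz_{wv}\,d^\gamma(w,v),\quad C\geq r_0+\Diamond C.
\]
This is a linear program of polynomial size. The set $S$ gives a feasible solution, so an optimal solution satisfies $C_{r_0}(w_d)\leq2\,\cost(\N)$. Put $r=(1+1/\delta)r_0$. Theorem~\ref{th:accuracy} gives the bound on the distance. By Markov's inequality, the numbers $z_{wv}$ with $v$ in the ball of $w$ sum to at least $1/(1+\delta)$, and hence so do the numbers $y_v$. By Lemma~\ref{lem:balls}, at most $(1+\delta)m$ worlds are kept.

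For a Markov chain, $C_r(w_d)=\sum_w\nu(w)r(w)$, where the weights $\nu(w)=\sum_t\gamma^t\Pr[\text{at $w$ at time $t$}]$ are obtained from a linear system. Charikar et al.~\cite{CGTS} give a polynomial-time algorithm that chooses at most $m$ centres in a finite metric space with non-negative weights, such that the weighted sum of distances to the nearest centre is at most $20/3$ times the minimum. Apply it to $(W,d^\gamma,\nu)$, identifying worlds at distance $0$, and let $r(w)$ be the distance from $w$ to the nearest centre. Every ball contains a centre, so at most $m$ worlds are kept. By Theorem~\ref{th:accuracy}, the distance is at most $2\cdot\frac{20}3\cdot2\,\cost(\N)\leq27\,\cost(\N)$.
\end{proof}

\begin{theorem}\label{th:discount}
Fix a rational $\gamma\in(0,1)$. Given a Markov chain $\M$ and $m$, one can compute in polynomial time a Markov chain with at most $m$ worlds whose $d^\gamma$-distance from $\M$ is at most
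\[
27\,\eps\Big(\lceil\log_\gamma\eps\rceil+\frac1{1-\gamma}\Big),\qquad\text{where }\eps=\opt^\gamma(\M,m).
\]
The bound is read as $0$ if $\eps=0$. For an arbitrary model and $\delta>0$, one can compute a model with at most $(1+\delta)m$ worlds that satisfies the same bound with $4(1+1/\delta)$ in place of $27$.
\end{theorem}

\begin{proof}
By~\eqref{eq:terms} and continuity, the infimum of $\cost(\N)$ is at most $\sum_t\min\{\eps,\gamma^t\}$. Split this sum at $t=\lceil\log_\gamma\eps\rceil$ and apply Lemma~\ref{lem:choose}.
\end{proof}

\begin{theorem}\label{th:depth}
Given a Markov chain $\M$, $m$ and $k\geq1$, one can compute, in time polynomial in the input and $k$, a Markov chain with at most $km+1$ worlds whose $d_k$-distance from $\M$ is at most $74(2k+1)\,\opt_k(\M,m)$. For an arbitrary model and $\delta>0$, one can compute a model with at most $(1+\delta)(km+1)$ worlds that satisfies the same bound with $11(1+1/\delta)$ in place of $74$.
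\end{theorem}

\begin{proof}
Let $\M^*$ have the worlds $(w_d,0)$ and $(w,t)$ for $w\in W$ and $1\leq t\leq k$, labelled as in $\M$. For $t<k$, the world $(w,t)$ has the distributions of $w$, placed on layer $t+1$. A world in layer $k$ has only a loop for each modality. The designated world is $(w_d,0)$. Then $d_k(\M,\M^*)=0$.

Put $\gamma=k/(k+1)$ and apply Lemma~\ref{lem:choose} to $\M^*$ and $km+1$. Let $\M'$ be the resulting contraction. Let $\N$ have at most $m$ worlds and put $\eps=d_k(\M,\N)$. The model $\N^*$ has at most $km+1$ worlds, and induction from layer $k$ upwards gives $d^\gamma(\M^*,\N^*)\leq\eps$. By~\eqref{eq:terms}, each term of $\cost(\N^*)$ is at most $\eps$. From $t=k$ on, each term is $\gamma$ times the preceding one or is the term $t=k$ itself, because layer $k$ consists of loops. Hence $\cost(\N^*)\leq k\eps+\eps/(1-\gamma)=(2k+1)\eps$. Finally, Proposition~\ref{prop:facts}(i) gives
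\[
d_k(\M,\M')=d_k(\M^*,\M')\leq\gamma^{-k}d^\gamma(\M^*,\M')\leq2.72\,d^\gamma(\M^*,\M').\qedhere
\]
\end{proof}

\section{Necessity of the Size Factor}

Theorem~\ref{th:depth} pays for a fresh set of worlds at each depth, while Proposition~\ref{prop:exact} does not. We now show that this cost cannot be avoided.

The reason is as follows. Without errors, the demands on a world are linearly ordered by its bound. With errors they are not. A world reached late and often must be reproduced precisely, but only to a small depth. A world reached early and rarely must be reproduced to a large depth, but only roughly. A single world can meet $k-2$ such demands that concern unrelated information. Deciding which worlds to combine in this way is the hard part.

\begin{theorem}\label{th:size}
Assume the UGC. Let $k\geq4$, $\alpha\geq1$ and $1\leq\beta<k-2$. There is a constant $\eps>0$ such that, given a Markov chain $\M$ and an integer $m$, it is NP-hard to distinguish $\opt_k(\M,m)\leq\eps$ from $\opt_k(\M,\beta m)>\alpha\eps$.
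\end{theorem}

We first fix the constants. Put $\kappa=k-2$. Choose $\xi\in(0,1)$ with $\beta<\kappa-2\xi$, and then an integer $D$ with $\beta(D+1+2\kappa^2)\leq(\kappa-2\xi)D$. Choose an integer $L\geq2$ and a rational $\eta>0$ such that
\begin{equation}\label{eq:constants}
\eta<\frac{\xi^2}{16\kappa^5D}\qquad\text{and}\qquad\alpha\kappa\Big(\frac1{L-1}+\eta\Big)<\frac{\xi}{10\kappa}.
\end{equation}
Let $p_1,\dots,p_\kappa$ be the probability distribution with $p_{j+1}=Lp_j$, and let $\omega_j=p_{\kappa+1-j}$. The product $\theta=\omega_jp_j$ does not depend on $j$. Put $\eps=\kappa\theta\,(1/(L-1)+\eta)$.

Let $G$ be a game over the group $\Gamma$ that the UGC provides for $\eta$. The chain $\M$ has four kinds of worlds, and different kinds have different labels. Here and in the next section, labels are described as tuples and encoded by sets of atoms.
\begin{itemize}
\item \emph{Probes.} For $1\leq i\leq\kappa$ and $y\in\Gamma$, the probe $P(i,y)$ is a deterministic path of $i$ worlds. Its last world has label $(i,y)$ and a loop. Its other worlds have label $i$.
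\item \emph{Bottom worlds} $(\mathbf b,y)$, for $\mathbf b\in B^\kappa$ and $y\in\Gamma$, with label $\mathbf b$. Such a world moves to the start of $P(i,y)$ with probability $p_i$.
\item \emph{Top worlds} $(j,\mathbf a,z,x)$, for $1\leq j\leq\kappa$, $\mathbf a\in A^\kappa$, $1\leq z\leq D$ and $x\in\Gamma$, with label $(\mathbf a,z)$. Such a world draws each $b_i$ independently from the distribution of $G$ conditioned on $a_i$, and moves to $(\mathbf b,x+c_{a_jb_j})$. We call $j$ its \emph{track}. Each track has $U=Dn^\kappa q$ top worlds.
\item \emph{Waiting worlds}, each with its own label. One of them is designated. With probability $\omega_j$ it moves, through a path of $\kappa-j$ further waiting worlds, to a uniformly random top world of track $j$.
\end{itemize}
Track $j$ is entered at time $\kappa+1-j$. The remaining depth is then $j+1$ at the top world and $j$ at the bottom world. So from track $j$, the end of probe $i$ is reached within $k$ steps exactly when $i\leq j$. Put $m=(D+1+2\kappa^2)n^\kappa q$.

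\begin{lemma}\label{lem:size-yes}
If $\val(G)\geq1-\eta$, then $\opt_k(\M,m)\leq\eps$.
\end{lemma}

\begin{proof}
Let $\lambda$ be an optimal assignment. Let $\N$ have the same probes and waiting worlds as $\M$, but a single set of top worlds $(\mathbf a,z,x)$, which is entered uniformly for every $j$. The world $(\mathbf a,z,x)$ draws $\mathbf b$ as before and moves to $(\mathbf b,x)$. The world $(\mathbf b,x)$ moves with probability $p_i$ to the start of $P(i,x+\lambda(b_i))$. Labels are as in $\M$. This chain has at most $m$ worlds.

On entering track $j$, couple $(j,\mathbf a,z,x)$ with $(\mathbf a,z,x-\lambda(a_j))$. Then use the same $\mathbf b$ and the same probe index $i$ in both chains. If $i>j$, no difference is visible within $k$ steps. If $i=j$, the two probes carry $x+c_{a_jb_j}$ and $x-\lambda(a_j)+\lambda(b_j)$, which agree whenever $\lambda$ satisfies $(a_j,b_j)$. By Proposition~\ref{prop:facts}(iv),
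\[
d_k(\M,\N)\leq\sum_j\omega_j\Big(\sum_{i<j}p_i+\eta p_j\Big)\leq\eps.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:size-no}
If $\val(G)\leq\eta$, then $\opt_k(\M,\beta m)\geq\xi\theta/(10\kappa)$.
\end{lemma}

\begin{proof}
Suppose that $\N$ has at most $\beta m\leq(\kappa-2\xi)U$ worlds and that $d_k(\M,\N)<\xi\theta/(10\kappa)$. By Lemma~\ref{lem:chain}, we may assume that $\N$ is a Markov chain. Say that a world $u$ of $\N$ \emph{serves} a top world $w$ of track $j$ if $d_{j+1}(w,u)<p_j/10$. In that case $u$ and $w$ have the same label.

\emph{What serving implies.} For $y\neq y'$ we have $d_j((\mathbf b,y),(\mathbf b,y'))\geq p_j$, since the start of $P(j,y)$ is at $d_{j-1}$-distance $1$ from every successor of $(\mathbf b,y')$. So for a world $v$ of $\N$ with label $\mathbf b$, at most one $y$ satisfies $d_j((\mathbf b,y),v)<p_j/2$. If it exists, call it $\out_j(v)$. Say that $v$ \emph{fits} $w=(j,\mathbf a,z,x)$ if its label $\mathbf b$ can be drawn from $\mathbf a$ and $\out_j(v)=x+c_{a_jb_j}$.

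Let $u$ serve $w$, and take an optimal coupling of $\tau(w)$ and $\tau(u)$. By Markov's inequality, a world drawn from $\tau(u)$ fits $w$ with probability above $0.8$. Also, the distributions of the next label under $\tau(w)$ and $\tau(u)$ are within $0.1$ in total variation. So if $u$ serves two top worlds, a world drawn from $\tau(u)$ fits both with probability above $0.6$. This has two consequences.
\begin{itemize}
\item[(a)] No world serves two different top worlds of the same track.
\item[(b)] If a world serves two top worlds with label $(\mathbf a,z)$, and $\mathbf b$ is drawn from $\mathbf a$ as in $\M$, then with probability above $1/2$ some world with label $\mathbf b$ fits both.
\end{itemize}

\emph{Many worlds are shared.} Iterating Lemma~\ref{lem:nearest} up to the time at which track $j$ is entered shows that $d_k(\M,\N)$ is at least $\omega_jp_j/10$ times the fraction of unserved worlds in track $j$. This fraction is therefore below $\xi/\kappa$, and at least $(\kappa-\xi)U$ top worlds are served. Choose one serving world for each of them, and call two top worlds \emph{partners} if the same world was chosen. Since $\N$ has at most $(\kappa-2\xi)U$ worlds, there are at least $\xi U$ pairs of partners. By (a), there are tracks $j\neq j'$ such that at least $\xi U/\kappa^2$ top worlds of track $j'$ have a partner in track $j$, and this partner is unique. If $(j,\mathbf a,z,x)$ is the partner of $(j',\mathbf a,z,x')$, write $x=\varphi(\mathbf a,z,x')$.

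\emph{Decoding an assignment.} Let $\Lambda(\mathbf b,y')$ be the set of values $\out_j(v)$ of worlds $v$ with label $\mathbf b$ and $\out_{j'}(v)=y'$. Draw the pairs $(a_i,b_i)$ independently from $G$, draw $z$ and $x'$ uniformly, and put $y'=x'+c_{a_{j'}b_{j'}}$. By (b), with probability at least $\xi/(2\kappa^2)$ the value $\varphi(\mathbf a,z,x')$ is defined and
\begin{equation}\label{eq:list}
\varphi(\mathbf a,z,x')+c_{a_jb_j}\in\Lambda(\mathbf b,y').
\end{equation}
The pair $(\mathbf b,y')$ is uniform, and each world of $\N$ contributes to at most one set $\Lambda(\mathbf b,y')$. Hence $\E|\Lambda(\mathbf b,y')|\leq\kappa U/(n^\kappa q)=\kappa D$. So with probability at least $\xi/(4\kappa^2)$, both~\eqref{eq:list} and $|\Lambda(\mathbf b,y')|\leq4\kappa^3D/\xi$ hold.

Fix $z$, $x'$ and all pairs $(a_i,b_i)$ with $i\neq j$ so that this probability, now over $(a_j,b_j)$ alone, is still at least $\xi/(4\kappa^2)$. Then $y'$ is fixed, $\varphi$ depends only on $a_j$, and $\Lambda$ depends only on $b_j$. Assign to each vertex of $A$ its value under $\varphi$, and to each vertex of $B$ a uniform element of its set $\Lambda$, choosing arbitrarily where there is none. A random pair is satisfied with probability at least $\xi^2/(16\kappa^5D)>\eta$, a contradiction.
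\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
Since $\kappa$, $D$, $L$ and $q$ are constants, $\M$ and $m$ are computable from $G$ in polynomial time. By~\eqref{eq:constants} we have $\alpha\eps<\xi\theta/(10\kappa)$. Now apply Lemmas~\ref{lem:size-yes} and~\ref{lem:size-no}.
\end{proof}

\section{Necessity of the Error Factor}

The algorithm charges for the loss of information separately at each depth. An optimal model may do better, because it can forget something once and profit from this at all later depths. We show that it is hard to tell whether one act of forgetting suffices or a new one is needed at every other step.

\begin{theorem}\label{th:error}
Assume the UGC. Let $T\geq4$ be even, let $p\in(0,1/T]$ be rational, and let $\beta\geq1$ and $0<\gamma\leq1$. Given a Markov chain $\M$ and an integer $m$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
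\item Some $\N$ with at most $m$ worlds satisfies $d^\gamma_h(\M,\N)\leq2p\gamma^{T+1}$ for all $h$.
\item Every $\N$ with at most $\beta m$ worlds satisfies $d^\gamma_{T+1}(\M,\N)\geq Tp\gamma^{T+1}/12800$.
\end{enumerate}
\end{theorem}

Fix an integer $Q\geq10(\beta(T+2)+1)$. Put $J=\lceil1/p\rceil$ and $\eta=\min\{p/T,\,1/(10JQ^J)\}$. Let $G$ be a game over the group $\Gamma$ that the UGC provides for $\eta$. Let $X=\mathbb Z_Q^{\,\Gamma}$ be the set of vectors with one coordinate for each element of $\Gamma$.

Let $v_1,\dots,v_T$ be the random walk that starts uniformly in $A$ and alternates between $A$ and $B$, following the conditional distributions of $G$. Each $v_t$ is uniform on its side, and each consecutive pair has the distribution of $G$. For a step from $v$ to $v'$, let $\pi_{vv'}$ be the permutation of $\Gamma$ that maps a value at $v$ to the value that the constraint requires at $v'$. It acts on $X$ by moving coordinate $g$ to position $\pi_{vv'}(g)$.

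The chain $\M$ has a designated world with its own label, which forms layer $0$. For $1\leq t\leq T$, layer $t$ consists of the worlds $(t,v,s,x)$ with $v$ on the side of $v_t$ and $s,x\in X$. The label of such a world is $(t,v,s)$. At time $t$ the chain is at $(t,v_t,s_t,x_t)$, where the \emph{shifts} $s_t$ are independent and uniform in $X$, and
\[
x_1=s_1,\qquad x_{t+1}=\pi_{v_tv_{t+1}}x_t+s_{t+1}.
\]
We write $\ell_t=(t,v_t,s_t)$. From layer $T$, the chain draws a set $S\subseteq\Gamma$ that contains each element independently with probability $p$. It then moves to a final world $(S,x_T|_S)$, which has its own label and a loop. Put $m=(T+2)\,nQ^{2q-1}$.

\begin{lemma}\label{lem:error-yes}
If $\val(G)\geq1-\eta$, then case 1 of Theorem~\ref{th:error} holds.
\end{lemma}

\begin{proof}
Let $\lambda$ be an optimal assignment. Let $\N$ be the redirection that sets coordinate $\lambda(v)$ of $x$ to zero in every world $(t,v,s,x)$. It has $1+TnQ^{2q-1}+(Q+1)^q\leq m$ worlds. Run both chains with the same walk, the same shifts and the same $S$. If $\lambda$ satisfies every step of the walk, then at each time $t$ the two vectors agree outside coordinate $\lambda(v_t)$. So the labels can first differ only at time $T+1$, and they do so with probability at most $T\eta+p\leq2p$. Apply Proposition~\ref{prop:facts}(iv).
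\end{proof}

For the other direction, let $\N$ have at most $\beta m$ worlds. By Lemma~\ref{lem:chain}, we may assume that it is a Markov chain. We may also assume that its designated world $u_0$ has the same label as that of $\M$, since otherwise the distance is $1$.

We turn $\N$ into a \emph{reader} of the labels of $\M$. Its states are the worlds of $\N$, together with one dummy for each label of layers $1,\dots,T$. In state $u_t$, on reading $\ell_{t+1}$, it uses fresh randomness to draw $u_{t+1}$ from $\tau(u_t)$ conditioned on the label $\ell_{t+1}$. If $u_t$ is a dummy, or if that label has probability $0$, it moves to the dummy of $\ell_{t+1}$. Thus $u_t$ always has label $\ell_t$. Let $\rho_t$ be the conditional distribution of $x_t$ given $u_t$. It describes what the reader remembers about $x_t$.

For $f:X\to\mathbb R$ and $S\subseteq\Gamma$, let $f_S$ be the marginal of $f$ on the coordinates in $S$. With $S$ random as above, define
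\[
\|f\|^2=\E_S\sum_{z}f_S(z)^2.
\]
This norm comes from an inner product, and it is invariant under shifts and permutations of coordinates. For a distribution $\rho$ on $X$, put
\[
I(\rho)=1-\|\rho\|^2=\E\big[1-(1-p)^{|x-x'|}\big].
\]
Here $x,x'$ are drawn independently from $\rho$, and $|x-x'|$ is the number of coordinates in which they differ. Finally, put $\Psi_t=\E\,I(\rho_t)$.

\begin{lemma}\label{lem:reader}
We have $\gamma^{T+1}\Psi_T\leq4\,d^\gamma_{T+1}(\M,\N)$.
\end{lemma}

\begin{proof}
Let $w$ be a world in layer $t$ and $u$ a state with the same label. If $t=T$, let $F(w,u)$ be the total variation distance between the distributions of the next label under $\tau(w)$ and $\tau(u)$, or $1$ if $u$ is a dummy. If $t<T$, let $F(w,u)$ be the expected value of $F$ at layer $T$ when the chain and the reader start from $(w,u)$. We claim that
\[
\gamma^hF(w,u)\leq2d^\gamma_h(w,u)\qquad\text{for $h=T+1-t$ and $u$ not a dummy.}
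\]
For $h=1$ we have $d^\gamma_1=\gamma F$. For $h>1$, take a coupling of $\tau(w)$ and $\tau(u)$ that is optimal for $d^\gamma_{h-1}$, and let $e$ be its mass on pairs with different labels. The successors of $w$ have pairwise different labels. Let $w[u']$ be the successor with the label of $u'$, and let $\mu(u')$ be the mass of the pair $(w[u'],u')$, or $0$ if there is no such successor. Let $\mu'$ be the distribution of the next state of the reader.

We have $\mu\leq\tau(u)$, and the difference has total mass $e$. The total variation distance between $\mu'$ and $\tau(u)$ equals that between the two distributions of the next label, which is at most $e$. Hence $\sum_{u'}\max\{0,\mu'(u')-\mu(u')\}\leq2e$. Since $0\leq F\leq1$, the induction hypothesis gives
\[
\gamma^hF(w,u)\leq\gamma^h\Big(2e+\sum_{u'}\mu(u')F(w[u'],u')\Big)\leq2\gamma\Big(e+\sum_{u'}\mu(u')\,d^\gamma_{h-1}(w[u'],u')\Big)=2d_h^\gamma(w,u).
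\]

The distributions of $(S,x|_S)$ and $(S,x'|_S)$ are at total variation distance $1-(1-p)^{|x-x'|}$. By the triangle inequality, $I(\rho_T)$ is therefore at most twice the conditional expectation, given $u_T$, of $F$ at layer $T$. So $\Psi_T\leq2F(w_d,u_0)$, and the claim with $t=0$ finishes the proof.
\end{proof}

Call a distribution $\rho$ on $X$ \emph{sharp} if $I(\rho)\leq1/20$. Write $\rho[g,y]$ for the probability that coordinate $g$ has value $y$, and call $\max_y\rho[g,y]$ the \emph{peak} of $\rho$ at $g$. Call $\rho$ and $\rho'$ \emph{close} if $|\rho[g,y]-\rho'[g,y]|<0.1$ for all $g$ and $y$.

\begin{lemma}\label{lem:sharp}
Let $\rho$ and $\rho'$ be sharp.
\begin{enumerate}
\item[(i)] The peak of $\rho$ is below $0.7$ at fewer than $J$ coordinates.
\item[(ii)] If $\rho$ and $\rho'$ are not close, then $\|\rho-\rho'\|^2\geq p/400$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that there are $J$ such coordinates, and let $Y$ count those among them in which two independent samples differ. Then $\E Y\geq0.3J$. By concavity, $1-(1-p)^Y\geq(Y/J)(1-(1-p)^J)$. As $(1-p)^J<1/2$, we get $I(\rho)>0.15$, a contradiction.

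(ii) By symmetry, assume $\rho[g,y]\geq\rho'[g,y]+0.1$. Let $S'=S\setminus\{g\}$, and let $z$ be a most likely value under $\rho_{S'}$. Then
\[
\E\,\rho_{S'}(z)\geq\E\sum_{z'}\rho_{S'}(z')^2\geq\|\rho\|^2\geq0.95.
\]
The marginal of $\rho-\rho'$ on $S'\cup\{g\}$, evaluated at $(z,y)$, is at least $\rho[g,y]-(1-\rho_{S'}(z))-\rho'[g,y]$. Its mean is thus at least $0.05$, and its mean square is at least $1/400$. The event $g\in S$ has probability $p$ and is independent of $S'$.
\end{proof}

\begin{lemma}\label{lem:loss}
If $\val(G)\leq\eta$, then $\Psi_T\geq Tp/3200$.
\end{lemma}

\begin{proof}
Fix an even $t$ with $2\leq t\leq T-2$. Let $\sigma$ be the image of $\rho_t$ under the map
\[
x\mapsto\pi_{v_{t+1}v_{t+2}}(\pi_{v_tv_{t+1}}x+s_{t+1})+s_{t+2}.
\]
Given $u_t$, the tuple $(\ell_{t+1},u_{t+1},\ell_{t+2},u_{t+2})$ is independent of $x_t$. So $\sigma$ is the conditional distribution of $x_{t+2}$ given $u_t$ and this tuple, and $\rho_{t+2}=\E[\sigma\mid u_{t+2}]$. Since $\|\sigma\|=\|\rho_t\|$, orthogonality gives
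\begin{equation}\label{eq:pythagoras}
\Psi_{t+2}-\Psi_t=\E\,\|\sigma-\rho_{t+2}\|^2.
\end{equation}
In particular, $\Psi_2\leq\Psi_4\leq\dots\leq\Psi_T$. As $Tp\leq1$, we may assume $\Psi_T\leq1/200$. Then each of $\sigma$ and $\rho_{t+2}$ fails to be sharp with probability at most $0.1$. We show that they are both sharp and close with probability at most $0.3$.

Let $N(\ell)$ be the number of states with label $\ell$ that the reader visits with positive probability. The label $\ell_{t+2}$ is uniform among $nQ^q$ labels, so
\[
\E\,N(\ell_{t+2})\leq\beta(T+2)Q^{q-1}+1\leq Q^q/10.
\]
Call a coordinate \emph{soft} if the peak of $\rho_t$ there is below $0.6$, and let $j$ be the number of soft coordinates. Condition on $u_t$, $v_{t+1}$ and $\ell_{t+2}$. The shift $s_{t+1}$ is still uniform. For each fixed candidate for $u_{t+2}$,
\begin{equation}\label{eq:shifts}
\text{at most $Q^j$ of the $Q^q$ shifts $s_{t+1}$ make $\sigma$ close to $\rho_{t+2}$.}
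\end{equation}
Indeed, at the image of a coordinate that is not soft, $\sigma$ has a value of probability at least $0.6$. Closeness forces this value to have probability above $0.5$ under $\rho_{t+2}$. The candidate therefore determines the value, and with it the corresponding coordinate of $s_{t+1}$.

The event that $\sigma$ and $\rho_{t+2}$ are both sharp and close is covered by the following three events.
\begin{itemize}
\item[(a)] $N(\ell_{t+2})>Q^q$.
\item[(b)] They are close and $j=0$.
\item[(c)] They are both sharp and close, $j>0$, and $N(\ell_{t+2})\leq Q^q$.
\end{itemize}
Event (a) has probability at most $0.1$ by Markov's inequality. Event (b) has probability at most $\E\,N(\ell_{t+2})/Q^q\leq0.1$, by~\eqref{eq:shifts} and a union bound over the candidates.

For (c), let $g(u_t)$ be the first soft coordinate in some fixed order, or an arbitrary fixed coordinate if there is none. Put $g'=\pi_{v_{t+1}v_{t+2}}\pi_{v_tv_{t+1}}(g(u_t))$. In event (c) we have $j<J$ by Lemma~\ref{lem:sharp}(i), and closeness makes the peak of $\rho_{t+2}$ at $g'$ less than $0.7$. Let $N(\ell,g)$ count the states with label $\ell$ whose conditional distribution is sharp and has peak below $0.7$ at $g$. If $N(\ell)\leq Q^q$, then $\sum_gN(\ell,g)\leq JQ^q$, again by Lemma~\ref{lem:sharp}(i). So there is a probability distribution $\chi_\ell$ on $\Gamma$ with $N(\ell,g)\leq JQ^q\chi_\ell(g)$ for all $g$. For other labels choose $\chi_\ell$ arbitrarily. By~\eqref{eq:shifts} and a union bound, event (c) has probability at most
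\[
JQ^J\,\E\,\chi_{\ell_{t+2}}(g').
\]

We bound this expectation by constructing a random assignment for $G$. For a vertex $v$ on the side of $v_t$, draw $u_t$ conditioned on $v_t=v$, and assign $g(u_t)$. For a vertex $v'$ on the other side, independently draw $\ell_{t+2}$ conditioned on $v_{t+1}=v'$, draw $g''$ from $\chi_{\ell_{t+2}}$, and assign $\pi_{v'v_{t+2}}^{-1}(g'')$. Given $(v_t,v_{t+1})=(v,v')$, the actual variables $u_t$ and $\ell_{t+2}$ are independent and have exactly these distributions. So the assignment satisfies a random pair with probability $\E\,\chi_{\ell_{t+2}}(g')$. This is at most $\eta$, and event (c) has probability at most $0.1$.

Thus, with probability at least $1/2$, the distributions $\sigma$ and $\rho_{t+2}$ are both sharp and not close. By~\eqref{eq:pythagoras} and Lemma~\ref{lem:sharp}(ii), we get $\Psi_{t+2}-\Psi_t\geq p/800$. Summing over the $T/2-1\geq T/4$ values of $t$ proves the lemma.
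\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:error}]
Since $T$, $p$, $Q$ and $q$ are constants, $\M$ and $m$ are computable from $G$ in polynomial time. If $\val(G)\geq1-\eta$, case 1 holds by Lemma~\ref{lem:error-yes}. If $\val(G)\leq\eta$, case 2 holds by Lemmas~\ref{lem:reader} and~\ref{lem:loss}.
\end{proof}

It follows that the logarithm in Theorem~\ref{th:discount} cannot be removed, whatever constant size factor is allowed.

\begin{theorem}\label{th:discount-hard}
Assume the UGC. There is an absolute constant $c>0$ with the following property. For every rational $\gamma\in(0,1)$, every rational $\eps>0$ that is small enough in terms of $\gamma$, and every $\beta\geq1$, it is NP-hard, given a Markov chain $\M$ and an integer $m$, to distinguish $\opt^\gamma(\M,m)\leq\eps$ from $\opt^\gamma(\M,\beta m)\geq c\,\eps\log_\gamma\eps$.
\end{theorem}

\begin{proof}
Put $h=\lceil\log_\gamma\eps\rceil$, $T=2\lfloor h/4\rfloor$ and $p=\eps/(2\gamma^{T+1})$. Since $\eps<\gamma^{h-1}$, we have $p<\gamma^{h/2-2}$. So for small $\eps$ we get $p\leq1/T$ and $T\geq\max\{4,h/4\}$. The two bounds in Theorem~\ref{th:error} are then $\eps$ and $T\eps/25600$.
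\end{proof}

Putting the results for depth $k$ together gives the main theorem.

\begin{theorem}[The price of lossy bounded contraction]\label{th:main}
Let $k\geq5$. There is a $(74(2k+1),\,k+1)$-algorithm for depth $k$. If the UGC holds and $\mathrm P\neq\mathrm{NP}$, then every $(\alpha,\beta)$-algorithm for depth $k$ satisfies both
\[
\alpha\geq\frac{k-2}{25600}\qquad\text{and}\qquad\beta\geq k-2.
\]
\end{theorem}

\begin{proof}
The algorithm is that of Theorem~\ref{th:depth}. By Proposition~\ref{prop:facts}(iii), the distance between the input and the output of an $(\alpha,\beta)$-algorithm can be computed in polynomial time. Such an algorithm therefore distinguishes $\opt_k(\M,m)\leq\eps$ from $\opt_k(\M,\beta m)>\alpha\eps$, and the same holds for all larger $\alpha$ and $\beta$. Theorem~\ref{th:size} now gives $\beta\geq k-2$. For the error factor, apply Theorem~\ref{th:error} with $\gamma=1$, with $T$ the even number in $\{k-2,k-1\}$, and with $p=1/T$. Since $d_k\geq d_{T+1}$, it gives $\alpha\geq T/25600$.
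\end{proof}

\end{document}
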